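# Limits of Edge Selection for k-hop Prescribed Performance Observers over Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a $k$-hop Prescribed Performance State Observer ($k$-hop PPSO) can gain from switching off links of a directed communication graph. The observer confines local disagreements to a funnel, and the estimation errors can exceed that funnel by a graph-dependent gain. For $N$ agents, the existing design bounds this gain by $e^{(1+o(1))N\ln N}$. We consider the selection of one unweighted spanning subgraph through which every agent must obtain the states of all the others. Over strongly connected graphs, the worst-case gain of the best selection is $3^{N/3}$ up to a polynomial factor. Over $r$-vertex-connected graphs with $1\le r\le\sqrt{N/8}$, it is $\exp(\Theta(N\ln^2(2r)/r^2))$. The lower bounds come from explicit graphs, and the upper bounds from polynomial-time algorithms. Connectivity $\sqrt{N\ln N}$ guarantees a selection with polynomial gain, whereas connectivity $\sqrt{N/8}$ does not. On a fixed topology, the gain is approached by actual observer trajectories.

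## I. Introduction

Robotic teams are often assigned tasks that couple agents with no direct communication link. Distributed observers can supply the missing states, and prescribed performance control [3] gives a way to bound their errors at all times. The $k$-hop PPSO combines these ideas on undirected graphs [2], and Zaccherini, Liu and Dimarogonas [1] extended it to directed switching graphs. Its estimation errors are obtained from local disagreements by inverting a grounded Laplacian. The norm of this inverse governs both the funnel width and the dwell-time condition, and [1, Prop. 1] bounds it by $e^{(1+o(1))N\ln N}$. The conclusions of [1] raise the question of which topological properties would let an edge-selection mechanism meet the performance constraints.

Deleting links can help greatly. A graph with a Hamiltonian cycle can be reduced to that cycle, whose gain is $N-2$. The difficulty is that the same links serve all estimated states. A link that feeds poor estimates of one state back toward its source may be the only route for another state.

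Related work either analyzes a given graph or designs one. On the analysis side, [4] and [5] bound the smallest eigenvalue and singular value of grounded Laplacians. Chung [6] bounded the ratio between stationary probabilities of a directed random walk in terms of degree and diameter. Aksoy, Chung and Peng [7] showed that the worst ratio is $(2/3+o(1))(N-1)!$. On the design side, [8] optimizes directed graphs for synchronization with the links chosen freely, and [9] optimizes transition probabilities on a given directed graph. The closest selection problem is that of Csáji, Jungers and Blondel [10], who choose edges to optimize the return time to a single vertex. These results do not determine what one unweighted subgraph can achieve for all vertices at once.

We answer the question of [1] for vertex connectivity, in the case where the selected subgraph must support all task dependencies. Our contributions are the following.

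- In place of the bound in [1], every strongly connected graph admits a selection with gain at most $N^2\,3^{(N-1)/3}$. The base $3^{1/3}$ is optimal.
- On $r$-connected graphs, the degree and diameter argument of [6] bounds the logarithm of the gain by $O((N/r)\ln N)$. For $r\le\sqrt{N/8}$, we show that its worst case after selection is $\Theta(N\ln^2(2r)/r^2)$. Without selection it can be $\Omega((N/r)\ln(2r))$.
- The connectivity needed to guarantee polynomial gain lies between $\sqrt{N/8}$ and $\sqrt{N\ln N}$.

The algorithm for $r$-connected graphs adapts the greedy spider merging of Klein and Ravi [11] and the shortcutting used for shallow-light trees [12]. Its sparse dominating forests are directed relatives of the connected dominating sets in [13]. The matching lower bound uses a standard set-cover instance [14] as a building block.

Section II states the problem, and Section III relates the gain to random walks and to observer trajectories. Sections IV and V treat strongly connected and $r$-connected graphs. Section VI gives an example, and Section VII lists open questions.

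## II. Preliminaries and Problem Setting

**Notation:** Graphs are directed, without loops or parallel edges. Paths do not repeat vertices, whereas walks may. The *interior* of a path excludes its two ends. For a graph $F$, $\deg_F(v)$ is the out-degree of $v$, and $\operatorname{tail}(F)$ is the set of vertices with positive out-degree, called *tails*. Edges point away from the roots in an out-tree or out-forest, and toward the root in an in-tree. A graph is *$r$-connected* if it has more than $r$ vertices and remains strongly connected after any set of fewer than $r$ vertices is deleted. The all-ones vector is $\mathbf 1$. Constants in asymptotic notation are absolute.

### A. The k-hop PPSO

Consider agents $\mathcal V=\{1,\dots,N\}$ with scalar dynamics $\dot x_i=f_i(x_i)+\nu_i(t)$. The bounded signal $\nu_i$ collects inputs and disturbances and is unknown to the other agents.

The agents communicate over a graph $\mathcal H$, in which the edge $(i,j)$ means that $j$ receives from $i$. Let $\mathcal N_i^{\rm in}$ and $\mathcal N_i^{\rm out}$ be the neighbor sets in $\mathcal H$, and let $\mathcal O_i$ be the set of agents whose distance from $i$ is between $2$ and $k$. The agents in $\mathcal N_i^{\rm out}$ relay $x_i$. Each $j\in\mathcal O_i$ keeps an estimate $\hat x_i^j$ and computes the disagreement

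$$
\xi_i^j=\sum_{l\in\mathcal N_j^{\rm in}\cap\mathcal O_i}(\hat x_i^j-\hat x_i^l)+|\mathcal N_j^{\rm in}\cap\mathcal N_i^{\rm out}|\,(\hat x_i^j-x_i). \tag{1}
$$

With $\tilde x_i^j=\hat x_i^j-x_i$, this reads $\boldsymbol\xi_i=M_i\tilde{\boldsymbol x}_i$. The matrix $M_i$ has nonpositive off-diagonal entries and an entrywise nonnegative inverse [1, Lemma 2 and Thm. 1].

For a funnel $\rho(t)>0$, the observer of [1] is

$$
\dot{\hat x}_i^j=f_i(\hat x_i^j)-\frac1{\rho}\,\Phi\Big(\frac{\xi_i^j}{\rho}\Big),\qquad \Phi(e)=\frac{2}{1-e^2}\ln\frac{1+e}{1-e}. \tag{2}
$$

Here $\Phi$ is an odd increasing bijection from $(-1,1)$ to $\mathbb R$. Under the hypotheses of [1, Thm. 2], the observer maintains $|\xi_i^j|<\rho$.

### B. Problem formulation

Let $\mathcal G$ be the graph of available links, and let $\mathcal H$ be a spanning subgraph of it. By [1, Assumption 5], every task dependency needs a path of at most $k$ hops in $\mathcal H$.

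**Assumption 1.** The task graph is complete. Equivalently, the pair $(\mathcal H,k)$ must be compatible with every task graph.

Thus $\mathcal H$ must be strongly connected, and $k$ must be at least its diameter. We call such an $\mathcal H$ a *selection*. Then $\mathcal O_i=\mathcal V\setminus(\{i\}\cup\mathcal N_i^{\rm out})$, and $M_i$ does not depend on $k$. The *gain* of a selection is

$$
\Gamma(\mathcal H)=\max_{i:\,\mathcal O_i\ne\emptyset}\|M_i^{-1}\|_\infty,
$$

with $\Gamma=1$ for the complete graph. If all disagreements lie in the funnel $\rho$, then all errors are below $\Gamma(\mathcal H)\rho$.

**Problem 1.** Determine

$$
\Gamma^*(N,r)=\max_{\mathcal G}\ \min_{\mathcal H}\ \Gamma(\mathcal H),
$$

where $\mathcal G$ ranges over the $r$-connected graphs on $N$ vertices and $\mathcal H$ over the selections of $\mathcal G$.

**Remark 1.** Problem 1 changes the communication graph and leaves the observer unchanged. If (1) is redesigned so that each state uses its own breadth-first tree, the gain is at most $k-1$. Our lower bounds concern one topology shared by all states.

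## III. Error Gain and Problem Reformulation

### A. Hitting times

From now on, $D$ and $H$ denote $\mathcal G$ and $\mathcal H$ with all edges reversed. Reversal preserves $r$-connectivity. The *random walk* on $H$ is the continuous-time Markov chain that crosses each outgoing edge at unit rate.

For a walk $P$ in a graph $F$, define

$$
\operatorname{cost}_F(P)=\sum_v\ln\deg_F(v),
$$

where the sum is over the distinct vertices that $P$ leaves. Cost is subadditive under concatenation. Every walk contains a path with the same ends and no larger cost.

**Lemma 1.** The $j$-th entry of $M_i^{-1}\mathbf 1$ is the mean time that the random walk on $H$ takes to reach $\mathcal N_i^{\rm out}$ from $j$. It is at most the mean time to reach $i$. Moreover, if every ordered pair of vertices is joined in $H$ by a walk of cost at most $c$, then $\Gamma(\mathcal H)\le Ne^c$.

*Proof:* See Appendix A. ∎

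Since $M_i^{-1}\ge0$, the largest entry of $M_i^{-1}\mathbf 1$ equals $\|M_i^{-1}\|_\infty$.

### B. Trajectories that approach the gain

The next result shows that a source moving at constant speed excites the worst case.

**Proposition 1.** Fix a selection and an agent $i$ with $\mathcal O_i\neq\emptyset$. Let $f_i=0$, $\nu_i\equiv\nu>0$ and $\rho(t)\to\rho_\infty>0$. Every solution of (2) that remains in the funnel for all $t\ge0$ satisfies

$$
\liminf_{t\to\infty}\|\tilde{\boldsymbol x}_i(t)\|_\infty\ \ge\ \|M_i^{-1}\|_\infty\,\rho_\infty\,\Phi^{-1}(\nu\rho_\infty). \tag{3}
$$

*Proof:* See Appendix B. ∎

The last factor in (3) tends to one as $\nu\to\infty$. Hence a funnel common to all agents can guarantee accuracy $\delta$ for all bounded inputs only if $\rho_\infty\le\delta/\Gamma(\mathcal H)$, unless $\mathcal H$ is complete.

**Remark 2.** The norms $\|M_i^{-1}\|_\infty$ and $\|M_i^{-1}\|_2=1/\sigma_{\min}(M_i)$ differ by a factor of at most $\sqrt{N-2}$. Our bounds therefore transfer to the singular values used in [1].

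They also limit its sufficient dwell-time condition. If $\mathcal H$ belongs to the switching family, the constant $\theta_i$ of [1, Lemma 4] is at least $\max\{1,\|M_i^{-1}\|_\infty\}$. The argument of the logarithm in that lemma is at least $\theta_i$. The condition thus demands a dwell time of at least $\ln\Gamma(\mathcal H)$ divided by the largest decay rate of the auxiliary funnels.

## IV. Edge Selection in Strongly Connected Graphs

Call a selection *minimal* if deleting any edge destroys strong connectivity. One is obtained by deleting redundant edges in any order. This simple rule already has the optimal worst-case growth rate.

**Theorem 1.** For $N\ge5$,

$$
3^{\lfloor (N-2)/3\rfloor}\ \le\ \Gamma^*(N,1)\ \le\ N^2\,3^{(N-1)/3}.
$$

The upper bound holds for the gain of every minimal selection.

*Proof: Lower bound.* Let $m=\lfloor(N-2)/3\rfloor$, and start with a path $v_0\to v_1\to\dots\to v_m$. A *tooth* of $v_a$ is a new vertex $y$ with the two edges $v_a\to y\to v_0$. Give two teeth to each of $v_0,\dots,v_{m-1}$, and make the remaining $N-3m-1\ge1$ vertices teeth of $v_m$. This defines $D$. Every edge is the only edge entering its head or the only edge leaving its tail, so $H=D$ is the only selection.

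Let $i$ be a tooth of $v_m$, so that $\mathcal N_i^{\rm out}=\{v_m\}$. From $v_0$, the random walk reaches $v_m$ before any tooth with probability $3^{-m}$. Starting from a tooth of $v_0$, it therefore makes $3^m$ visits to teeth on average before reaching $v_m$. Each visit has mean duration one, and Lemma 1 gives $\Gamma\ge3^m$.

*Upper bound.* Let $H$ be minimal, and let $t_u\ge1$ be the number of its spanning in-trees rooted at $u$. Fix a spanning out-tree $T$ rooted at $u$, and let $e$ be an edge outside $T$. In $H-e$, the vertex $u$ still reaches every vertex. By minimality, some vertex cannot reach $u$ in $H-e$. Hence $e$ belongs to every spanning in-tree rooted at $u$.

Such an in-tree uses exactly one outgoing edge at each $v\ne u$. That edge is forced if $v$ has an outgoing edge outside $T$, and otherwise there are at most $\deg_T(v)$ choices. Since $d\le3^{d/3}$ for every integer $d\ge1$,

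$$
t_u\le\prod_v\max\{1,\deg_T(v)\}\le3^{(N-1)/3}. \tag{4}
$$

Let $\mathcal L$ be the out-degree Laplacian of $H$. The Markov chain tree theorem [15] states that $\sum_ut_u\mathcal L_{uv}=0$ for every $v$. Fix a vertex $x$, and let $g_u$ be the mean hitting time of $x$ from $u$, with $g_x=0$. Then $[\mathcal Lg]_u=1$ for $u\ne x$, and $[\mathcal Lg]_x=-\sum_{y:\,x\to y}g_y$. Consequently,

$$
t_x\sum_{y:\,x\to y}g_y=\sum_{u\ne x}t_u .
$$

By (4), for each edge $x\to y$, the mean time from $y$ to $x$ is at most $N3^{(N-1)/3}$. Mean hitting times satisfy the triangle inequality. Summing over a path from $i$ to $j$ bounds the mean time from $j$ to $i$ by $N^23^{(N-1)/3}$, and Lemma 1 applies. ∎

The graph in the lower bound has only one selection. The bound therefore also applies to dynamic and state-dependent mechanisms that keep the active topology compatible with the tasks.

## V. Edge Selection under Vertex Connectivity

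### A. Lower bound

High connectivity offers many selections. We construct a graph in which all of them have large gain.

**Theorem 2.** If $r\ge1$ and $8r^2\le N$, then

$$
\ln\Gamma^*(N,r)\ \ge\ \frac{N\ln^2(2r)}{56\,r^2}.
$$

*Proof: Construction.* Let $s$ be the least positive integer with $2^{s-1}\ge r$. Put $n=2^s-1\le4r-3$ and $m=\lfloor N/(8r^2)\rfloor$.

Take $r$ disjoint paths, called *lanes*. Each consists of an *entry*, then $m$ consecutive blocks of $n$ *relays*, and then an *exit*. Associate $n$ further vertices, called *teeth*, with each block. This uses $r(2+2mn)<N$ vertices. The remaining vertices are *outlets*.

Within each block, index both the relays and the teeth by the nonzero vectors of $\mathbb F_2^s$. Besides the lane edges, $D$ has:

1. an edge from relay $u$ to tooth $y$ of the same block whenever $\langle u,y\rangle=1$;
2. an edge from every vertex to every entry other than itself;
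3. an edge from every exit to every other vertex that is not a tooth.

Delete fewer than $r$ vertices. Some lane remains intact. Every remaining vertex reaches its entry, hence its exit, and hence all remaining vertices other than teeth. Each tooth has $2^{s-1}\ge r$ relays as in-neighbors, and one of them remains. Thus $D$ is $r$-connected.

*Edges that every selection keeps.* Fix a selection $H$. Each tooth retains an incoming edge. Choose one per tooth, and let $a_u$ count the chosen edges that leave relay $u$. In one block, order these counts as $a_1\ge\dots\ge a_n$. Their sum is $2^s-1$.

For any $t\le s$ vectors, at least $2^{s-t}-1$ nonzero vectors are orthogonal to all of them. Hence

$$
a_1+\dots+a_t\le2^s-2^{s-t}=2^{s-1}+\dots+2^{s-t}.
$$

So $(a_1,\dots,a_n)$ is majorized by $(2^{s-1},\dots,2,1,0,\dots,0)$. Karamata's inequality for the concave function $\ln(1+a)$ gives

$$
\prod_{u}(1+a_u)\ \ge\ \Pi:=\prod_{t=0}^{s-1}(1+2^t)\ \ge\ 2^{1+s(s-1)/2}. \tag{5}
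$$

*Hitting time.* To get from an entry to an exit without another visit to an entry, the random walk must follow a whole lane. At relay $u$, it takes the lane edge with probability at most $1/(1+a_u)$. By (5), each attempt succeeds with probability at most $\Pi^{-m}$. Entries have out-degree at most $r$, so each visit to an entry lasts at least $1/r$ on average. The mean time from an entry to the set of exits is therefore at least $\Pi^m/r$.

For an outlet $i$, the set $\mathcal N_i^{\rm out}$ contains only exits. Lemma 1 gives $\Gamma(\mathcal H)\ge\Pi^m/r\ge(\Pi/r)^m$. With $\mu=\log_2r\le s-1$,

$$
\log_2(\Pi/r)\ge1+\tfrac12\mu(\mu-1)\ge\tfrac15(1+\mu)^2 .
$$

The claim follows from $m\ge N/(16r^2)$ and $80\ln2<56$. ∎

**Remark 3.** If all edges of this graph are kept, each relay has out-degree at least $r+1$, and each lane has at least $mr$ relays. The same argument then gives $\Gamma\ge(r+1)^{mr}/r$, that is, $\ln\Gamma=\Omega((N/r)\ln(2r))$.

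**Remark 4.** Both lower bounds use only that $\mathcal H$ is strongly connected and that all agents are within $k$ hops of the chosen agent $i$. They therefore already hold when the task graph is an undirected star centered at $i$.

### B. Sparse forests and low-cost routes

By Lemma 1, a long route is harmless if nearly all of its vertices have out-degree one. We will build a small core from such routes and attach the other vertices to it by short paths.

Let $D$ be $r$-connected, fix a vertex $o$, and set

$$
L=1+\ln(4r^2),\qquad B=1+\frac{NL}{r^2}.
$$

The goal is to join all pairs at cost $O(BL)$. A few vertices of large degree can be tolerated. Indeed, $\ln d\le2\ln r+d/r^2$. Hence, if $F$ has $O(N)$ edges and $S\subseteq\operatorname{tail}(F)$ has $O(B)$ elements, then

$$
\sum_{v\in S}\ln\deg_F(v)=O(BL). \tag{6}
$$

Connectivity enters the construction only through the following lemma.

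**Lemma 2.** Give the vertices positive weights $w$ with total $W$.

(i) Every ordered pair of distinct vertices is joined by a path of interior weight at most $W/r$.

(ii) Let $x_1,\dots,x_q\ne o$ be vertices, not necessarily distinct, with $q\ge1$. Let $R\ge2W/(rq)$. Then one of the following exists:

- (a) a path from $o$ to some $x_a$ with interior weight less than $R$;
- (b) a vertex $c\ne o$ and, for some $j\ge2$ distinct indices $a$, paths from $c$ to $x_a\ne c$. Their interiors are pairwise disjoint and avoid $o$, and the total weight of $c$ and these interiors is at most $3(j-1)R$.

*Proof:* See Appendix C. ∎

Repeated use of Lemma 2 covers the graph by a forest with few roots and few tails.

**Lemma 3.** $D$ has a spanning out-forest with $O(NL/r)$ tails and at most $1+N/r^2$ roots, one of which is $o$.

*Proof:* See Appendix D. ∎

**Lemma 4.** Let a rooted forest have $p$ marked nodes, and let $b\ge1$ be an integer. Some set of at most $p/b$ marked nodes meets every ancestor-to-descendant path that contains at least $b$ marked nodes.

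*Proof:* Classify the marked nodes by their number of marked ancestors modulo $b$, and take the smallest class. ∎

The main step finds low-cost routes that almost avoid a prescribed set.

**Lemma 5.** Let $X\subseteq\mathcal V\setminus\{o\}$ have at most $4r^2$ elements, and let $U_0\subseteq\mathcal V$ have $O(NL/r)$ elements. Then $D$ has a subgraph $F$ with $O(N)$ edges such that:

(i) $F$ has $O(NL/r)$ tails, of which $O(BL)$ lie in $U_0$;

(ii) for each $x\in X$, $F$ contains a path from $o$ to $x$ with cost $O(BL)$ and with $O(B)$ vertices in $U_0$.

The implied constants depend only on the constant in the bound for $|U_0|$.

*Proof:* See Appendix E. ∎

### C. Selection design

**Theorem 3.** There is an absolute constant $C$ such that every $r$-connected graph on $N$ vertices, $r\ge1$, has a selection $\mathcal H$ with $O(N)$ edges and

$$
\Gamma(\mathcal H)\le N^{C}\exp\Big(\frac{CN\ln^2(2r)}{r^2}\Big).
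$$

It can be computed in deterministic polynomial time.

*Proof: Step 1 (terminals).* Let $A$ be the forest of Lemma 3 and $Q$ its set of roots, so that $|Q|\le B$. Apply Lemma 3 also to the reverse of $D$. Let $U_0$ consist of the roots and tails of both forests. Then $|U_0|=O(NL/r)$, and every vertex outside $U_0$ has both an in-neighbor and an out-neighbor in $U_0$.

Put $\ell=\lceil N/r^2\rceil\le B$. Apply Lemma 4 with $b=\ell$ to three forests:

- $A$, with its tails marked;
- a spanning out-tree of $D$ rooted at $o$, with all vertices marked;
- a spanning in-tree of $D$ rooted at $o$, with all vertices marked.

Each resulting set has at most $r^2$ vertices. In the second set, replace each vertex outside $U_0$ by an in-neighbor in $U_0$. In the third, replace each such vertex by an out-neighbor in $U_0$. Let $X$ be the union of the three sets, with $o$ removed. Then $X\subseteq U_0$, $|X|\le3r^2$, and:

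- (P1) every vertex can reach $X\cup\{o\}$, and can be reached from it, in at most $\ell$ steps of $D$;
- (P2) every vertex can be reached from $X\cup Q$ in at most $\ell$ steps of $A$.

*Step 2 (core).* Apply Lemma 5 to $D$, $X$ and $U_0$. This gives a graph $F^+$ and paths $P_x$ from $o$ to each $x\in X$. Let $U_1=U_0\cup\operatorname{tail}(F^+)$, which has $O(NL/r)$ elements.

Apply Lemma 5 again, to the reverse of $D$ with the sets $X$ and $U_1$, and call the result $F^-$. In $F^-$, take a shortest-path tree from $o$ to $X$, where length counts vertices of $U_1$. Its reverse is an in-tree $T^-\subseteq D$. This tree is a union of paths $P'_x$ from $x$ to $o$, each with $O(B)$ vertices in $U_1$. All its vertices lie in $X\cup\{o\}\cup\operatorname{tail}(F^-)$.

The *core* $K$ consists of $o$ and the vertices of all the paths $P_x$ and $P'_x$.

*Step 3 (selection).* Let $H$ consist of:

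1. the edges of the paths $P_x$ and $P'_x$;
2. the edges of $A$;
3. the edges of the paths leading to $Q$ in a breadth-first forest of $D$ grown from $K$;
4. for each vertex outside $K$, the first edge of a shortest path in $D$ from that vertex to $K$.

Then $H$ has $O(N)$ edges. At most $|Q|$ edges of type 3 start in $K$, and no edge of type 4 does.

*Step 4 (costs).* Consider $P_x$. Its $O(B)$ vertices in $U_0$ contribute $O(BL)$ to its cost in $H$, by (6). Its other vertices lie in $\operatorname{tail}(F^+)\setminus U_0$. They have no outgoing edges of type 2 or 4. They have an outgoing edge of $T^-$ only if they lie in $\operatorname{tail}(F^-)\cap U_1$, a set of size $O(BL)$.

Together, these other vertices therefore have at most $O(BL)+|Q|$ outgoing edges of $H$ outside $F^+$. Each such edge adds at most $\ln2$ to the cost. Since $\operatorname{cost}_{F^+}(P_x)=O(BL)$, we obtain $\operatorname{cost}_H(P_x)=O(BL)$.

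Now consider $P'_x$. Its vertices in $U_1$ contribute $O(BL)$, by (6). Each other vertex has one outgoing edge in $T^-$, and any further outgoing edge is of type 3. Hence $\operatorname{cost}_H(P'_x)\le O(BL)+|Q|\ln2=O(BL)$.

Every vertex of $K\setminus\{o\}$ lies on a closed walk $P_xP'_x$ through $o$. So any two core vertices are joined at cost $O(BL)$. By (P1), every vertex reaches $K$ along at most $\ell$ edges of type 4. By (P1) and (P2), every vertex is reached from $K$ along at most $2\ell$ edges of types 3 and 2. These short walks cost $O(BL)$, by (6).

Thus $H$ is strongly connected, and Lemma 1 gives $\Gamma(\mathcal H)\le Ne^{O(BL)}$. The stated bound follows from $BL=L+NL^2/r^2$ and $L=O(\ln(2r))$. All steps, including those in the appendices, use polynomially many shortest-path computations and greedy choices. ∎

**Corollary 1.**

(i) Uniformly for $1\le r\le\sqrt{N/8}$,

$$
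\ln\Gamma^*(N,r)=\Theta\Big(\frac{N\ln^2(2r)}{r^2}\Big).
$$

(ii) In that range, $\Gamma^*(N,r)\ge N^{\Omega(\ln N)}$.

(iii) For $\sqrt{N\ln N}\le r<N$, $\Gamma^*(N,r)\le N^{O(1)}$.

*Proof:* We have $\ln N\le N/r^2+2\ln r$, so the factor $N^C$ in Theorem 3 is absorbed when $8r^2\le N$. With Theorem 2, this gives (i). For (ii), note that $\Gamma^*(N,r)$ is nonincreasing in $r$, and apply Theorem 2 with $r=\lfloor\sqrt{N/8}\rfloor$. Part (iii) follows from Theorem 3. ∎

**Remark 5.** The proofs of Theorems 2 and 3 also bound the mean number of jumps of the walk. Corollary 1 therefore remains true when the gain is replaced by the largest mean hitting time of the discrete-time simple random walk on $H$.

## VI. Numerical Example

The following values are computed from the formulas above. Take the graph of Theorem 1 with $N=32$, so that $m=10$ and the diameter is $12$. Let $i$ be the tooth of $v_{10}$.

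From a tooth of $v_0$, the random walk spends mean time $3^{m}$ at teeth and $3^{m-a-1}$ at $v_a$ before it reaches $v_m$. Hence

$$
\|M_i^{-1}\|_\infty\ge\frac{3^{11}-1}{2}=88\,573 .
$$

Let agent $i$ move at unit speed, and let $\rho_\infty=0.1$. Since $\Phi^{-1}(0.1)>0.0249$, Proposition 1 shows that the largest estimation error eventually exceeds $220$, although all disagreements stay inside the funnel. No link can be removed without losing a task dependency.

## VII. Conclusions

For one unweighted topology that supports all task dependencies, edge selection reduces the worst-case gain of the $k$-hop PPSO to $3^{N/3}$, up to a polynomial factor, and no further. With vertex connectivity $r\le\sqrt{N/8}$, the optimal worst-case exponent has order $N\ln^2(2r)/r^2$.

Two questions remain open. Our bounds locate the connectivity threshold for polynomial gain only within a factor $O(\sqrt{\ln N})$. Also, for $r\ge2$, the lower bound covers each fixed selection and the worst-case design conditions of [1]. It does not bound the true error under a schedule that switches among selections.

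## Appendix

### A. Proof of Lemma 1

Let $\tau_j$ be the mean time to reach $\mathcal N_i^{\rm out}$ from $j\in\mathcal O_i$. The out-neighbors of $j$ in $H$ form the set $\mathcal N_j^{\rm in}$, which is contained in $\mathcal O_i\cup\mathcal N_i^{\rm out}$. Conditioning on the first jump gives

$$
|\mathcal N_j^{\rm in}|\,\tau_j-\sum_{l\in\mathcal N_j^{\rm in}\cap\mathcal O_i}\tau_l=1 .
$$

By (1), this is $M_i\boldsymbol\tau=\mathbf 1$. The walk can enter $i$ only from $\mathcal N_i^{\rm out}$, which proves the second claim.

For the last claim, every vertex has a path to $i$ with fewer than $N$ edges and cost at most $c$. The walk follows this path with probability at least $e^{-c}$. The mean number of jumps needed to reach $i$ is thus at most $Ne^c$, and each holding time has mean at most one. ∎

### B. Proof of Proposition 1

Let $y=-\tilde{\boldsymbol x}_i$ and $\boldsymbol\tau=M_i^{-1}\mathbf 1>0$. By (2),

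$$
\dot y_j=\nu-\rho^{-1}\Phi([M_iy]_j/\rho).
$$

Fix $0<s<\rho_\infty\Phi^{-1}(\nu\rho_\infty)$. There is $\varepsilon>0$ such that $\nu-\rho^{-1}\Phi(s/\rho)\ge\varepsilon$ for all large $t$.

Put $a(t)=\min_jy_j(t)/\tau_j$. The vector $y-a\boldsymbol\tau$ is nonnegative and vanishes at every minimizing index $j$. Since $M_i$ has nonpositive off-diagonal entries, $[M_iy]_j\le a$ at such an index.

For large $t$, the inequality $a(t)\le s$ therefore implies that the right derivative of $a$ is at least $\varepsilon/\|\boldsymbol\tau\|_\infty$. So eventually $a\ge s$, that is, $y\ge s\boldsymbol\tau$. Letting $s$ increase to its upper limit proves (3). ∎

### C. Proof of Lemma 2

For $v\ne x$, let $d(v,x)$ be the least interior weight of a path from $v$ to $x$. For $R>0$, let $S(x)=\{v\ne x:d(v,x)<R\}$. We claim that, if some $y\ne x$ has $d(y,x)\ge R$, then

$$
\sum_{v\in S(x)}\min\{w(v),R\}\ge rR. \tag{7}
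$$

For $t\in[0,R)$, define

$$
C_t=\{v\ne x:\ d(v,x)\le t<d(v,x)+w(v)\}.
$$

Along any path from $y$ to $x$, the value $d(\cdot,x)$ starts above $t$ and is zero at the penultimate vertex. So the path has an edge $u\to v$, with $v\ne x$, such that $d(u,x)>t\ge d(v,x)$. Since $d(u,x)\le d(v,x)+w(v)$, we have $v\in C_t$.

Thus $C_t$ separates $y$ from $x$ and contains neither, so $|C_t|\ge r$. Integrating over $t\in[0,R)$ proves (7).

*(i)* If $d(y,x)>0$, take $R=d(y,x)$ in (7). This gives $r\,d(y,x)\le W$.

*(ii)* Suppose that (a) fails. Then $o\notin S(x_a)$ for every $a$, and (7) applies to each $x_a$. Let $j(v)$ be the number of indices $a$ with $v\in S(x_a)$. Summing (7) gives

$$
\sum_vj(v)\min\{w(v),R\}\ge qrR\ge2W. \tag{8}
$$

Call a path to $x_a$ *short* if its interior weight is less than $R$. Each interior vertex of a short path lies in $S(x_a)$ and has weight less than $R$. In particular, it is not $o$.

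Suppose first that some vertex $c$ has $w(c)\le R$ and $j(c)\ge2$. Take short paths from $c$ for two distinct indices. As long as they share an interior vertex, move $c$ to that vertex and shorten both paths. This process ends with disjoint interiors and total weight at most $3R$, which is (b) with $j=2$.

Otherwise, use (8) to find $c$ with $j(c)\min\{w(c),R\}\ge2w(c)$. Then $j:=j(c)\ge2$ and $w(c)\le jR/2$. Take a short path from $c$ for each of its $j$ indices. Their interiors are disjoint, since a common interior vertex would fall under the first case. The total weight is at most $3jR/2\le3(j-1)R$. ∎

### D. A merging procedure and the proof of Lemma 3

The procedure takes sets $X\subseteq\mathcal V\setminus\{o\}$ and $U_0\subseteq\mathcal V$, and a penalty $\lambda\ge0$. It grows an auxiliary forest whose *nodes* are labeled by vertices of $D$. Labels may repeat. The labels of a parent and its child always form an edge of $D$, and these edges make up the *image* of the forest.

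Initially there are no edges. There is a *root* labeled $o$, and there is one *leaf* for each vertex of $X$. We use the following terms.

- Nodes created later are *inner* nodes.
- A *head* is a node other than the root that has no parent.
- The *load* of a head is the largest product of the numbers of children along a path from it to a leaf. The leaf itself contributes the factor one.
- $U$ is the union of $U_0$ and the labels of the current inner nodes.
- Vertices in $U$ have weight $1+\lambda$, all others have weight $1$, and $W$ is the total weight.

A step that starts with $h\ge1$ heads chooses the $\lceil h/2\rceil$ heads of least load. It applies Lemma 2(ii) to their labels with $R=4W/(rh)$. In case (a), it attaches the corresponding head to the root through new nodes that copy the interior of the path. In case (b), it creates a head labeled $c$ and attaches the $j$ heads to it in the same way. The number of heads falls by $\Delta=1$ or $\Delta=j-1$, respectively. The procedure has three properties.

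**(M1)** The nodes created in one step have distinct labels, all different from $o$. Their total weight at the start of the step is at most $12W\Delta/(rh)$.

This follows directly from Lemma 2(ii).

**(M2)** If the last step performed starts with $h_*$ heads, then the sum of $\Delta/h$ over all steps is at most $1+\ln(|X|/h_*)$.

Indeed, the last term is at most one, and each earlier term is at most $\ln(h/(h-\Delta))$.

**(M3)** Every head has load at most $|X|^3$ at all times.

To see this, let $\Psi$ be the total load of the heads. Each chosen head has load at most $2\Psi/h$, because at least $h/2$ heads have a load at least as large. In case (b), the new load is $j$ times the largest load that it replaces. With $u=\Delta/h$, the step therefore multiplies $\Psi h^2$ by at most $(1+2u)(1-u)^2\le1$. In case (a), both $\Psi$ and $h$ decrease. Initially $\Psi h^2=|X|^3$, which proves (M3).

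*Proof of Lemma 3.* Run the procedure with $X=\mathcal V\setminus\{o\}$, $U_0=\emptyset$ and $\lambda=0$. Stop as soon as $h\le N/r^2$. By (M1) and (M2), there are at most $(12N/r)(1+2\ln r)$ inner nodes.

Let $Q$ consist of $o$ and the labels of the remaining heads. Every vertex can be reached from $Q$ in the image. Every tail of the image is $o$ or the label of an inner node. A breadth-first forest of the image grown from $Q$ has the required properties. ∎

### E. Proof of Lemma 5

Assume $X\ne\emptyset$, since otherwise the claim is trivial. Run the procedure of Appendix D with $\lambda=r/(24L)$ until no head remains. The auxiliary forest is then a tree. Below, $U$, $w$ and $W$ denote final values.

*Size and overlaps.* Let $\Sigma$ be the sum of the weights of the inner nodes, each taken at the start of the step that creates it. Weights never decrease, and $1+\ln|X|\le L$. So (M1) and (M2) give

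$$
\Sigma\le\frac{12WL}{r}=\frac{W}{2\lambda}.
$$

There are at most $\Sigma$ inner nodes, so $W\le N+\lambda|U_0|+\lambda\Sigma$. Combining the two inequalities yields

$$
W\le2(N+\lambda|U_0|)=O(N),\qquad \Sigma=O(NL/r). \tag{9}
$$

An inner node whose label was already in $U$ when it was created contributes more than $\lambda$ to $\Sigma$. There are thus at most $\Sigma/\lambda=O(BL)$ such nodes.

Mark an inner node if its label lies in $U_0$ or is shared with another inner node. By (M1), among the inner nodes with a given label, all but possibly the first are of the kind just counted. If the label lies in $U_0$, all of them are. Hence at most $2\Sigma/\lambda=O(BL)$ nodes are marked.

*Shortcuts.* Lemma 4 with $b=\lceil B\rceil$ gives a set $Z$ of $O(L)$ marked nodes. Take a shortest-path tree of $D$ from $o$ for the weights $w$. Let $T$ be the subtree formed by $o$ and the paths to the labels of $Z$.

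By Lemma 2(i), each path of $T$ that starts at $o$ has interior weight at most $W/r$. By (9), it has $O(N/r)$ vertices, and at most $2+W/(r\lambda)=O(B)$ of them lie in $U$. Counting the leaves of $T$ also gives

$$
\sum_{v\in\operatorname{tail}(T)}\ln\deg_T(v)\le\sum_{v\in\operatorname{tail}(T)}(\deg_T(v)-1)\le|Z|=O(L). \tag{10}
$$

Let $F$ be the union of $T$ and the image of the auxiliary tree. It has at most $N+|X|+\Sigma=O(N)$ edges, since $L=O(r)$.

*Part (i).* Every tail of $F$ is a vertex of $T$ or the label of an inner node. The tree $T$ has $O(NL/r)$ vertices, and $O(BL)$ of them lie in $U_0$. There are $O(NL/r)$ inner nodes, and only marked ones have labels in $U_0$. This proves (i).

*Part (ii).* Fix $x\in X$, and consider the auxiliary path from the root to the leaf for $x$. Let $z$ be its last node whose label is a vertex of $T$. Such a node exists because the root qualifies. Form a walk in $F$ that follows $T$ from $o$ to the label of $z$, and then follows the image of the auxiliary path from $z$ to the leaf. No node after $z$ belongs to $Z$, so fewer than $b$ of these nodes are marked.

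Set aside the following $O(B)$ vertices:

- $o$, $x$ and the label of $z$;
- the vertices of $U$ on the first part of the walk;
- the labels of the marked nodes after $z$.

They include every vertex of $U_0$ on the walk, and they contribute $O(BL)$ to its cost by (6).

Any other vertex on the first part lies outside $U\cup\{o\}$, so its out-degree in $F$ equals its out-degree in $T$. These vertices contribute $O(L)$, by (10).

Any other vertex on the second part lies outside $T$ and labels exactly one inner node. Its out-degree in $F$ is at most the number of children of that node. The auxiliary path leaves the root through nodes with one child each and then enters a former head. By (M3), these vertices therefore contribute at most $3\ln|X|=O(L)$.

The walk thus has cost $O(BL)$, and any path from $o$ to $x$ contained in it satisfies (ii). ∎
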